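# On the Tractability of Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which mean-field variational families can be optimized by black-box variational inference (BBVI), and the exact error that is unavoidable for the others. We consider a smooth log-concave likelihood, any i.i.d. block prior, and an approximation with $n$ independent blocks taken from an arbitrary closed family with bounded fourth moments. The answer is a number $\Delta$ defined on a single block: the largest amount by which the optimized evidence lower bound (ELBO) violates the Prékopa–Leindler inequality. An ELBO gap of $(\Delta+\epsilon)n$ can be reached with a number of gradient queries independent of $n$, while a gap of $(\Delta-\epsilon)n$ requires $e^{\Omega(n)}$ queries. Furthermore, $\Delta$ becomes positive at exactly the smoothness level where the optimal approximation stops being unique. As consequences, some nonlinear flows are tractable at every condition number, while location-scale blocks with a dense scale and a non-Gaussian base are exponentially hard at every condition number above one.

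## 1 Introduction

BBVI (Ranganath et al., 2014; Kucukelbir et al., 2017) can be run with almost any variational family, but its global guarantees cover only a few. Kim et al. (2023) and Domke et al. (2023) proved convergence for location-scale families. Kim et al. also showed that a nonlinear parameterization can destroy the convexity behind the global guarantee. They listed the location-scale family and log-concavity among the limitations of their analysis.

Later work sharpened the rates and treated other families that are convex in a suitable geometry (Section 6). However, a failure of convexity is inconclusive. Another parameterization or algorithm might repair it, or the family itself might be hard. To our knowledge, no general criterion separates these cases, and none says how much ELBO a hard family must lose.

We give such a criterion for block mean-field families. It is necessary and sufficient, and it does not refer to a parameterization.

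❶ **Exact Limit of BBVI.** Theorems 1 and 2 show that the best attainable ELBO gap per block is the *Prékopa–Leindler deficit* $\Delta_L$ of the family, where $L$ is the smoothness of the log-likelihood. A constant number of queries comes within $\epsilon$ of it. Improving on it by $\epsilon$ takes exponentially many.

❷ **Tractability Is Uniqueness.** Theorem 3 shows that the computational threshold in $L$ is also the threshold for uniqueness of the optimum. Below it, every fixed point of coordinate ascent is globally optimal.

❸ **Tractable and Intractable Families.** Propositions 1 and 2 classify several concrete families. In particular, the restriction to triangular scale matrices in Kim et al. (2023) cannot simply be dropped for a non-Gaussian base, whatever algorithm is used.

❹ **Exact Price of a Non-Log-Concave Prior.** For Gaussian families, Proposition 3 identifies the worst-case error per block. It is the largest gap between the negative log-prior and its convex envelope.

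## 2 Background

**Notation.** We write $x\in\mathbb R^k$ for a block, $z=(z_1,\dots,z_n)\in\mathbb R^{nk}$ for the latent vector, and $\nabla_i$ for the gradient in block $i$. The Euclidean norm is $|\cdot|$, the differential entropy is $\mathbb H$, and the 2-Wasserstein distance is $W_2$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The convex conjugate of $V$ is $V^*(g)=\sup_x\{\langle g,x\rangle-V(x)\}$. *Weights* are positive numbers that sum to one.

### 2.1 Black-Box Variational Inference

Let the prior $p$ be any probability measure on $\mathbb R^k$. Let the negative log-likelihood $\ell$ be convex and $L$-smooth. The posterior and the negative ELBO are

$$
\pi(dz)\propto e^{-\ell(z)}\,p^{\otimes n}(dz),\qquad F(q)=\mathbb E_q\,\ell+\mathrm D_{\mathrm{KL}}(q,p^{\otimes n}).
$$

An algorithm knows $p$, $L$, $n$ and the variational family. It learns about $\ell$ only through adaptive pointwise queries, and we count those queries.

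**Remark 1.** With $p=\mathcal N(0,\mu^{-1}I)$, these are exactly the $\mu$-strongly log-concave, log-smooth posteriors with condition number at most $\kappa=1+L/\mu$. Other choices of $p$ give constrained, heavy-tailed or multimodal posteriors.

### 2.2 Variational Family

Let $\mathcal Q$ be a nonempty set of distributions on $\mathbb R^k$, and put $h(q)=\mathrm D_{\mathrm{KL}}(q,p)$. We optimize over

$$
\mathcal Q^{\otimes n}=\{q_1\otimes\dots\otimes q_n: q_i\in\mathcal Q\},\qquad F^*=\inf_{q\in\mathcal Q^{\otimes n}}F(q).
$$

The block size $k$ is fixed, and $k=1$ is the usual mean-field case.

**Assumption 1 (Closed Family).** Every $q\in\mathcal Q$ has a finite second moment and $h(q)<\infty$. The sets $\{q\in\mathcal Q:h(q)\le a\}$ are weakly closed.

**Assumption 2 (Bounded Family).** $\mathbb E_q|x|^4\le R^4$ for every $q\in\mathcal Q$.

Closedness holds for any weakly continuous parameterization on a compact parameter set. Thus $\mathcal Q$ may consist of mixtures or normalizing flows. If $\mathcal Q$ satisfies Assumption 1, every nonempty *truncation* $\mathcal Q_R=\{q\in\mathcal Q:\mathbb E_q|x|^4\le R^4\}$ satisfies both assumptions.

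## 3 The Evidence Lower Bound Under General Variational Families

### 3.1 The Prékopa–Leindler Deficit

Let $\mathcal V_L$ be the set of $L$-smooth functions on $\mathbb R^k$ that are strongly convex with some positive modulus. The optimal value of a one-block problem is

$$
\Psi(V)=\inf_{q\in\mathcal Q}\{\mathbb E_qV+h(q)\}.
$$

The *infimal average* of $V_1,\dots,V_J\in\mathcal V_L$ with weights $w$ is

$$
V(x)=\min\Big\{\sum_jw_jV_j(x_j):\sum_jw_jx_j=x\Big\},\qquad\text{equivalently}\quad V^*=\sum_jw_jV_j^*. \tag{1}
$$

It again belongs to $\mathcal V_L$.

**Definition 1 (Deficit).** The Prékopa–Leindler deficit of $(\mathcal Q,p)$ is

$$
\Delta_L=\sup\Big\{\Psi(V)-\sum_jw_j\Psi(V_j)\Big\}.
$$

The supremum runs over all finite collections $V_j\in\mathcal V_L$ and weights $w$, with $V$ given by (1).

The deficit is nonnegative and nondecreasing in $L$. It vanishes exactly when $V^*\mapsto\Psi(V)$ is convex, which can be checked with $J=2$. Under Assumption 2, $\Delta_L\le LR^2/2$ (Appendix A.1).

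**Remark 2.** For an unrestricted family, $\Psi(V)=-\log\int e^{-V}dp$. Then $\Delta_L=0$ reads

$$
\int e^{-V}dp\ \ge\ \prod_j\Big(\int e^{-V_j}dp\Big)^{w_j}.
$$

For log-concave $p$, this is the inequality of Prékopa (1971) and Leindler (1972). Definition 1 replaces each log-evidence by its best ELBO.

### 3.2 A Substitute for Convexity

Gradient queries at a product distribution reveal, for each block, the law $\Gamma$ of its conditional mean gradient. We score a candidate $q$ against this information by

$$
C(q,\Gamma)=\inf_{V\in\mathcal V_L}\{\mathbb E_qV+\mathbb E_\Gamma V^*\}.
$$

This quantity replaces the inner product between a candidate and a gradient.

Members of $\mathcal Q$ generally cannot be averaged within $\mathcal Q$. The first lemma replaces their average by a random member at a cost of $\Delta_L$. The replacement is chosen before the gradient is seen.

**Lemma 1 (Rounding).** *Let Assumptions 1 and 2 hold, and write $h_b(q)=h(q)+\langle b,\mathbb E_qx\rangle$. For any $q_1,\dots,q_J\in\mathcal Q$ and weights $w$, there is a probability measure $\rho$ on $\mathcal Q$, Borel in $w$, with the following property. Let $X\sim\nu=\int q\,\rho(dq)$. For every $b\in\mathbb R^k$ and every square-integrable $\hat g(X)$, with law $\Gamma$,*

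$$
\int h_b\,d\rho+\mathbb E\langle\hat g(X),X\rangle\le\sum_jw_j\big[h_b(q_j)+C(q_j,\Gamma)\big]+\Delta_L .
$$

*Proof.* See Appendix A.2.

The second lemma replaces the supporting hyperplane inequality.

**Lemma 2 (Separable Lower Bound).** *Let $f$ be $L$-smooth and $\mu$-strongly convex on $\mathbb R^{nk}$. Let $X$ have independent square-integrable blocks, and set $g_i(x)=\mathbb E[\nabla_if(X)\mid X_i=x]$. Let $\hat g_i(X_i)$ be square-integrable with law $\Gamma_i$. Then every product $q$ with finite second moments satisfies*

$$
\mathbb E_qf\ge\mathbb Ef(X)+\sum_i\big[C(q_i,\Gamma_i)-\mathbb E\langle\hat g_i(X_i),X_i\rangle\big]-\frac1{2\mu}\sum_i\mathbb E|\hat g_i(X_i)-g_i(X_i)|^2 .
$$

*Proof.* See Appendix A.2.

The last lemma gives a simple way to show that the deficit is positive.

**Lemma 3 (Ties).** *Let Assumption 1 hold. If two distinct members of $\mathcal Q$ attain $\Psi(V)$ for some $V\in\mathcal V_L$, then $\Delta_{L'}>0$ for every $L'>L$.*

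*Proof.* See Appendix A.2.

## 4 Complexity Analysis of Black-Box Variational Inference

### 4.1 Reaching the Deficit

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le LR^2$. There is a randomized algorithm that, for every $n$ and every convex $L$-smooth $\ell$, returns $\hat q\in\mathcal Q^{\otimes n}$ with*

$$
\mathbb EF(\hat q)-F^*\le(\Delta_L+\epsilon)\,n .
$$

*It evaluates $\nabla\ell$ at most $c_k(LR^2/\epsilon)^{4k+9}$ times, where $c_k$ depends only on $k$.*

*Proof.* See Appendix A.3.

Each block runs exponential weights over a finite net of $\mathcal Q$. The weights are rounded by Lemma 1, and gradients are sampled at the rounded distribution. One batch of gradients serves all blocks. By Lemma 2, the ELBO gap is at most $n\Delta_L$ plus the regrets of the blocks and an estimation error.

**Remark 3.** When $\Delta_L=0$, taking $\epsilon=\delta/n$ gives a total ELBO gap of $\delta$ with polynomially many queries in $n/\delta$.

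### 4.2 The Deficit Cannot Be Improved

For the lower bound, a query may reveal the germ of $\ell$ at the query point. This includes its value and every derivative that exists there.

**Theorem 2.** *Let Assumption 1 hold, and let $0<\delta<\Delta_L$. There is $c>0$ such that, for all large $n$, some distribution over nonnegative convex $L$-smooth functions $\ell$ has the following property. Every randomized algorithm making at most $e^{cn}$ queries returns $\hat q$ with*

$$
F(\hat q)-F^*\ge\delta n
$$

*with probability at least $1-e^{-cn}$. This remains true if $\hat q$ may be any joint distribution whose block marginals lie in $\mathcal Q$.*

*Proof.* See Appendix A.4.

The construction secretly assigns one of the potentials $V_j$ to each block. By (1), the sum of their conjugates concentrates around the conjugate of $\sum_iV(z_i)$. The assignment can therefore be hidden while preserving convexity and smoothness.

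**Main Result.** Let $\mathrm{err}(n,N)$ be the minimax value of $(\mathbb EF(\hat q)-F^*)/n$. The minimum is over algorithms with $N$ queries and output in $\mathcal Q^{\otimes n}$. The maximum is over convex $L$-smooth $\ell$. The two theorems immediately give the following.

**Corollary 1 (Exact Limit of BBVI).** *Under Assumptions 1 and 2, if $N_n\to\infty$ and $\log N_n=o(n)$, then*

$$
\lim_{n\to\infty}\mathrm{err}(n,N_n)=\Delta_L .
$$

Thus, at any fixed error per block other than $\Delta_L$ itself, the query complexity is either bounded in $n$ or at least exponential in $n$.

### 4.3 The Computational Threshold Is the Uniqueness Threshold

Define $L_*=\sup\{L>0:\Delta_L=0\}$, with $L_*=0$ if this set is empty. BBVI is tractable for $L<L_*$ and exponentially hard for $L>L_*$.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

**(i)** *If $L<L_*$, then for every $n$ and every strongly convex $L$-smooth $\ell$, the objective $F$ has a unique minimizer on $\mathcal Q^{\otimes n}$. It is the only point that cannot be improved by changing a single block.*

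**(ii)** *If $L>L_*$, then for some $n$ and some strongly convex $L$-smooth $\ell$, the objective $F$ has more than one minimizer on $\mathcal Q^{\otimes n}$.*

*Proof.* See Appendix A.5.

Uniqueness here refers to distributions, so redundant parameters are harmless.

## 5 Applications

### 5.1 Tractable Families

Call $\mathcal Q$ *interpolating* if the following holds for all $q_0,q_1\in\mathcal Q$ and $t\in(0,1)$. There are a coupling $(X_0,X_1)$ of $q_0,q_1$ and a member $q_t\in\mathcal Q$ such that

$$
\mathbb E_{q_t}\psi\le\mathbb E\,\psi\big((1-t)X_0+tX_1\big)\ \text{ for all convex }\psi,\qquad \mathbb H(q_t)\ge(1-t)\mathbb H(q_0)+t\,\mathbb H(q_1). \tag{2}
$$

Truncations inherit this property, because $|x|^4$ is convex.

**Proposition 1.** *If $p$ has a log-concave density and $\mathcal Q$ is an interpolating family satisfying Assumption 1, then $\Delta_L=0$ for all $L$. The following families are interpolating.*

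**(i)** *Linear triangular flows: the laws of $\mathcal T_\lambda(u)$, where $\lambda$ ranges over a convex set and $\mathcal T_\lambda$ is linear in $\lambda$, with a lower triangular Jacobian that has a positive diagonal.*

**(ii)** *Integrated flows on $\mathbb R$: the laws of $\mathcal T_{m,\lambda}(u)$ with $u\sim\mathcal N(0,1)$, where*

$$
\mathcal T_{m,\lambda}'(u)=\phi(\langle\lambda,B(u)\rangle),\qquad\mathbb E\,\mathcal T_{m,\lambda}(u)=m .
$$

*Here $(m,\lambda)$ ranges over a convex set, $B$ is a bounded feature map, and $\phi>0$ is convex and log-concave.*

**(iii)** *Gaussians with a Kronecker-factored covariance $\Sigma_a\otimes\Sigma_b$.*

*Proof.* See Appendix A.6.

Item (i) is the familiar convex case and contains the families of Kim et al. (2023). Items (ii) and (iii) are nonlinear. In (ii), $\phi$ may be the exponential or the softplus.

### 5.2 Intractable Families

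**Proposition 2.** *Let $p=\mathcal N(0,\mu^{-1}I)$. The following families have $\Delta_L>0$ for every $L>0$.*

**(i)** *The laws of $m+Su$ on $\mathbb R^k$, $k\ge2$, where $S$ is any invertible matrix. Here $u$ has i.i.d. standardized non-Gaussian coordinates with finite entropy.*

**(ii)** *Nondegenerate Gaussians on $\mathbb R^4$ with covariance $D+vv^\top$, where $D\succeq0$ is diagonal.*

*Proof.* See Appendix A.6.

By Theorem 2, products of these blocks are exponentially hard to fit to strongly log-concave posteriors at every condition number $\kappa>1$.

### 5.3 Non-Log-Concave Priors

**Proposition 3.** *Let $p=e^{-U}dx$, where $U$ is continuous, bounded below, and of at most quadratic growth. Let $\mathcal Q$ be the nondegenerate Gaussians on $\mathbb R^k$. Then*

$$
\sup_L\Delta_L(\mathcal Q)=\sup_{L,R}\Delta_L(\mathcal Q_R)=\sup_x\{U(x)-U^{**}(x)\},
$$

*where $U^{**}$ is the convex envelope of $U$.*

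*Proof.* See Appendix A.6.

For the prior $\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$, this value is $\max_x\{\log\cosh(ax)-x^2/2\}$. At a finite $L$, a non-log-concave prior can cost nothing.

**Example 1 (A Finite Positive Threshold).** Let $\mathcal Q=\{\mathcal N(m,s^2):|m|\le1,\ 0<s\le1\}$ and $U(x)=x^2/2+\cos(\omega x)+\text{const}$. For every $L>0$ and all sufficiently large $\omega$, we have $L\le L_*<\infty$.

*Proof.* See Appendix A.6.

## 6 Discussions

**Conclusions.** For a block mean-field family, one inequality on one block decides whether BBVI is tractable, and its deficit is the exact error per block otherwise. Hardness appears at the same threshold as non-uniqueness of the optimum.

**Related Works.** Convexity of the location-scale ELBO was developed by Challis and Barber (2013) and Domke (2020). The rates of Kim et al. (2023) and Domke et al. (2023) were improved in dimension by Kim et al. (2025) and, using Hessians, in condition number by Kim et al. (2026). Wasserstein convexity gives guarantees for Gaussian (Lambert et al., 2022), polyhedral (Jiang et al., 2024) and unrestricted mean-field families (Arnese and Lacker, 2024; Lavenant and Zanella, 2024). Uniqueness in the last case is due to Lacker et al. (2024). On these special families, the known dependence on accuracy is much better than in Theorem 1.

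The closest lower bound is that of Park et al. (2026), who show that Gaussian VI needs $\kappa^{1-o(1)}$ queries. It measures the cost of one tractable family, whereas Theorem 2 identifies the intractable ones.

Several ideas come from outside VI:

- Matching a relaxation gap with a hardness result follows Raghavendra (2008) and the symmetry gap of Vondrák (2013).
- Bounding optimization error by the nonconvexity of separable terms goes back to Aubin and Ekeland (1976).
- The indistinguishability argument is standard in oracle complexity (Nemirovski and Yudin, 1983).
- The algorithm uses exponential weights (Freund and Schapire, 1997), and Lemma 1 uses the minimax argument of Fan (1953).
- Theorem 3 is analogous to the uniqueness threshold of the hard-core model (Weitz, 2006; Sly, 2010).

The families in Section 5 are also known. Integrated flows follow Ramsay (1998), and factor covariances follow Ong et al. (2018). The interpolation of Kronecker covariances appears in Wiesel (2012).

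**Limitations.** **(i)** We count queries. The algorithm solves one-block problems that need no queries but may be expensive, and we do not propose it as a practical replacement for SGD. **(ii)** Theorem 1 needs bounded moments, and its cost is exponential in the block size, so it does not give efficient algorithms for full-rank families of growing dimension. **(iii)** The lower bound is worst-case over likelihoods.

**Open Problems.** The exponent $4k+9$ is not optimized, and the best dependence on $\epsilon$ is unknown. It is also open whether improving on $\Delta_L$ stays hard when $\ell$ is given explicitly, and whether a similar criterion exists for families that do not factorize.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

We use the following standard facts.

- A closed convex function is $L$-smooth if and only if its conjugate is $1/L$-strongly convex.
- Relative entropy is weakly lower semicontinuous and has weakly compact sublevel sets.
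- $\mathrm D_{\mathrm{KL}}(q,p^{\otimes n})\ge\sum_ih(q_i)$ for any $q$ with marginals $q_i$, with equality for products.

Under Assumption 1, the sets $\{q\in\mathcal Q:h(q)\le a\}$ are therefore compact. Hence $\Psi(V)$ and $F^*$ are attained whenever the smooth potential is bounded below.

To see that $\Delta_L\le LR^2/2$, let $q_j$ attain $\Psi(V_j)$ and have mean $m_j$. Put $m=\sum_jw_jm_j$. Smoothness, (1) and Jensen's inequality give

$$
\sum_jw_j\mathbb E_{q_j}V\le V(m)+\tfrac12LR^2\le\sum_jw_j\mathbb E_{q_j}V_j+\tfrac12LR^2 .
$$

Adding $\sum_jw_jh(q_j)$ makes the left side at least $\Psi(V)$, which proves the bound.

**Lemma 4 (Discretization).** *Let Assumption 2 hold and let $0<\theta\le1$. There is a partition of $\mathbb R^k$ into $K\le(4\sqrt k/\theta^2)^k$ cells and a map $x\mapsto[x]$, constant on cells, such that*

$$
\mathbb E|X-[X]|^2\le\tfrac54\theta^2R^2\qquad\text{whenever }\mathbb E|X|^4\le R^4 .
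$$

*With $\tau=\theta^4/(8K)$, the family $\mathcal Q$ splits into $J\le(1+1/\tau)^K$ classes of $W_2$-diameter at most $4\theta R$.*

*Proof.* Cover the ball of radius $R/\theta$ by at most $(3\sqrt k/\theta^2)^k$ grid cubes of diameter $\theta R$, each meeting the ball. Map each cube to its center. The rest of the space is one cell, mapped to $0$. The cubes contribute at most $\theta^2R^2/4$ to the error. The last cell contributes at most $R^4/(R/\theta)^2=\theta^2R^2$.

Classify $q$ by the integers $\lfloor q(A)/\tau\rfloor$, one for each cell $A$. The quantized laws of two members of a class can be coupled to differ with probability at most $K\tau/2$. Their atoms are within $4R/\theta$ of each other, so their $W_2$-distance is at most $\theta R$. The triangle inequality bounds the diameter by $(1+\sqrt5)\theta R$. ∎

**Lemma 5 (Range of the Scores).** *Let Assumption 2 hold, and let $\Gamma$ have mean $\bar g$ and a finite second moment. As $q$ ranges over $\mathcal Q$, the score $C(q,\Gamma)$ stays in an interval of length $2R|\bar g|+LR^2/2$.*

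*Proof.* Let $m=\mathbb E_qx$ and $v=\mathbb E_\Gamma|g-\bar g|^2$. Convexity of $V$ and strong convexity of $V^*$ give

$$
\mathbb E_qV+\mathbb E_\Gamma V^*\ge V(m)+V^*(\bar g)+\frac v{2L}\ge\langle\bar g,m\rangle+\frac v{2L}.
$$

The choice $V(x)=\langle\bar g,x\rangle+L|x|^2/2$ exceeds this bound by at most $LR^2/2$. Finally, $|m|\le R$. ∎

**Lemma 6 (Exponential Weights).** *Let $a,c_1,\dots,c_T\in\mathbb R^J$, and suppose the entries of $c_t$ lie in an interval of length $r_t$. If $w_{tj}\propto\exp\{-\eta(ta_j+\sum_{s<t}c_{sj})\}$, then*

$$
\sum_t\langle w_t,a+c_t\rangle-\min_j\sum_t(a_j+c_{tj})\le\frac{\log J}\eta+\frac\eta8\sum_tr_t^2 .
$$

*Proof.* Let $Z_t=\sum_j\exp\{-\eta\sum_{s\le t}(a_j+c_{sj})\}$. Then $Z_t/Z_{t-1}=\mathbb E_{w_t}e^{-\eta c_t}/\mathbb E_{w_t}e^{\eta a}$. Hoeffding's lemma for the numerator and Jensen's inequality for the denominator give

$$
\log(Z_t/Z_{t-1})\le-\eta\langle w_t,a+c_t\rangle+\eta^2r_t^2/8 .
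$$

Sum over $t$, use $Z_0=J$, and bound $Z_T$ below by its largest term. ∎

### A.2 Properties of the Evidence Lower Bound

**Proof of Lemma 1.** The weak closure $\overline{\mathcal Q}$ is compact by Assumption 2. Set $h=+\infty$ on $\overline{\mathcal Q}\setminus\mathcal Q$. This extension is lower semicontinuous by Assumption 1.

For a probability measure $\rho$ on $\overline{\mathcal Q}$ and a tuple $y=(V_1,\dots,V_J)\in\mathcal V_L^J$ with infimal average $V$, define

$$
\Phi(\rho,y)=\int[h(q)+\mathbb E_qV]\,\rho(dq)-\sum_jw_j[h(q_j)+\mathbb E_{q_j}V_j].
$$

This function is affine and lower semicontinuous in $\rho$. It is concave in $y$, since (1) is a minimum of linear functions of $y$. By Definition 1,

$$
\inf_{q\in\mathcal Q}\Phi(\delta_q,y)\le\Delta_L\qquad\text{for every }y. \tag{3}
$$

Fix $y_1,\dots,y_r$ and $\gamma>0$. The vectors $(\Phi(\rho,y_l))_{l\le r}$, for $\rho$ finitely supported in $\mathcal Q$, form a convex subset of $\mathbb R^r$. Suppose it misses $(-\infty,\Delta_L+\gamma)^r$. Separation then gives a probability vector $\alpha$ with $\sum_l\alpha_l\Phi(\delta_q,y_l)\ge\Delta_L+\gamma$ for all $q\in\mathcal Q$. By concavity, this contradicts (3) at $\sum_l\alpha_ly_l$.

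The compact sets $\{\rho:\Phi(\rho,y)\le\Delta_L+\gamma\}$ therefore have the finite intersection property. Hence some $\rho$ satisfies $\Phi(\rho,y)\le\Delta_L$ for all $y$. It has $\int h\,d\rho<\infty$, so it is concentrated on $\mathcal Q$. Since $\Phi$ is jointly lower semicontinuous in $(w,\rho)$, the admissible pairs form a closed set with nonempty compact sections. A Borel selection thus exists.

Adding $\langle b,\cdot\rangle$ to every $V_j$ adds it to $V$. So $\Phi(\rho,y)\le\Delta_L$ also holds with $h_b$ in place of $h$. The Fenchel–Young inequality and (1) give

$$
\mathbb E\langle\hat g(X),X\rangle\le\mathbb E_\nu V+\sum_jw_j\mathbb E_\Gamma V_j^* .
$$

Combine the two inequalities and take the infimum over each $V_j$. ∎

**Proof of Lemma 2.** Let $X'\sim q$ be independent of $X$. We replace the blocks of $X'$ one at a time by variables $Y_i$ that depend only on $X_i$. Given $Y_1,\dots,Y_{i-1}$, define

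$$
V_i(x)=\mathbb Ef(Y_1,\dots,Y_{i-1},x,X'_{i+1},\dots,X'_n),\qquad Y_i=\nabla V_i^*(\hat g_i(X_i)).
$$

Then $V_i\in\mathcal V_L$, and $Y_i$ is square-integrable because $\nabla V_i^*$ is Lipschitz. Abbreviate $\hat g_i=\hat g_i(X_i)$. Since $V_i^*(\hat g_i)=\langle\hat g_i,Y_i\rangle-V_i(Y_i)$, the definition of $C$ gives

$$
\mathbb EV_i(X_i')\ge C(q_i,\Gamma_i)+\mathbb EV_i(Y_i)-\mathbb E\langle\hat g_i,Y_i\rangle .
$$

The blocks remain independent after each replacement, so these inequalities telescope:

$$
\mathbb E_qf\ge\sum_iC(q_i,\Gamma_i)+\mathbb E[f(Y)-\langle\hat g,Y\rangle].
$$

Because $Y_i-X_i$ depends only on $X_i$, we have $\mathbb E\langle\nabla f(X),Y-X\rangle=\mathbb E\langle g,Y-X\rangle$. Strong convexity yields

$$
\mathbb E[f(Y)-\langle\hat g,Y\rangle]\ge\mathbb E[f(X)-\langle\hat g,X\rangle]+\mathbb E\big[\langle g-\hat g,Y-X\rangle+\tfrac\mu2|Y-X|^2\big].
$$

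The last expectation is at least $-\mathbb E|g-\hat g|^2/(2\mu)$. ∎

**Proof of Lemma 3.** Let $V$ be $\mu$-strongly convex, with minimizers $q\ne q'$. Choose a smooth, compactly supported, 1-Lipschitz $\psi$ with $\mathbb E_{q'}\psi-\mathbb E_q\psi=2a>0$. For small $t>0$, the functions $V_\pm=V\pm t\psi$ lie in $\mathcal V_{L'}$. Testing them with $q$ and $q'$ gives

$$
\tfrac12\Psi(V_+)+\tfrac12\Psi(V_-)\le\Psi(V)-ta .
$$

Their infimal average satisfies

$$
\min_y\tfrac12[V_+(x+y)+V_-(x-y)]\ge V(x)+\min_y\big\{\tfrac\mu2|y|^2-t|y|\big\}=V(x)-\frac{t^2}{2\mu}.
$$

Hence $\Delta_{L'}\ge ta-t^2/(2\mu)$, which is positive for small $t$. ∎

### A.3 Proof of Theorem 1

Set $\theta=\epsilon/(14LR^2)$ and take the cells, classes and $\tau$ of Lemma 4. Let

$$
\eta=\frac\theta{LR^2},\qquad T=\Big\lceil\frac{K\log(1+1/\tau)}{\theta^2}\Big\rceil,\qquad M=\Big\lceil\frac1{\tau\theta^2}\Big\rceil .
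$$

**Algorithm.** Query $b=\nabla\ell(0)$ and define

$$
f(z)=(1-\theta)\big[\ell(z)-\ell(0)-\langle b,z\rangle\big]+\tfrac12\theta L|z|^2,\qquad h_i(q)=h(q)+\langle b_i,\mathbb E_qx\rangle .
$$

For each block $i$ and class $j$, choose a member $q_{ij}$ of the class that minimizes $h_i$ over it to within $\theta LR^2$. For $t=1,\dots,T$, do the following.

1. Set $w_{tij}\propto\exp\{-\eta[t\,h_i(q_{ij})+\sum_{s<t}C(q_{ij},\Gamma_{si})]\}$, normalized over $j$.
2. Apply Lemma 1 to $(q_{ij})_j$ and $w_{ti}$ to obtain $\rho_{ti}$ and $\nu_{ti}$.
3. Draw $Z^1,\dots,Z^M$ independently from $\bigotimes_i\nu_{ti}$, and query the gradient at each.
4. On each cell $A$ with $\nu_{ti}(A)\ge\tau$, set
$$
\hat g_{ti}=\frac1{M\nu_{ti}(A)}\sum_{m=1}^M\mathbf 1\{Z_i^m\in A\}\,\nabla_if(Z^m).
$$
Set $\hat g_{ti}=0$ on the other cells. Let $\Gamma_{ti}$ be the law of this function under $\nu_{ti}$.

Finally, draw $t$ uniformly from $\{1,\dots,T\}$ and return independent draws $\hat q_i\sim\rho_{ti}$. The number of queries is

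$$
1+TM=O\big(K^2\theta^{-8}\log(K/\theta)\big)\le c_k(LR^2/\epsilon)^{4k+9}.
$$

We bound four errors in units of $\xi=\theta LR^2n$.

**Step 1: Regularization.** The function $f$ is $L$-smooth and $\theta L$-strongly convex, with $\nabla f(0)=0$. Consequently,

$$
\mathbb E|\nabla f(X)|^2\le L^2R^2n\qquad\text{whenever }\mathbb E|X_i|^2\le R^2\text{ for all }i. \tag{4}
$$

Let $\tilde F(q)=\mathbb E_qf+\sum_ih_i(q_i)$. Since $0\le\ell(z)-\ell(0)-\langle b,z\rangle\le L|z|^2/2$, we have $0\le\tilde F-(F-\ell(0))\le\xi/2$ on $\mathcal Q^{\otimes n}$. Passing from $F$ to $\tilde F$ thus costs at most $\xi/2$.

**Step 2: The net.** Given $q\in\mathcal Q^{\otimes n}$, replace each $q_i$ by the representative $q_{ij}$ of its class, and call the result $q'$. This raises $\sum_ih_i$ by at most $\xi$. Couple $X\sim q$ and $X'\sim q'$ optimally in each block. By convexity, (4) and Lemma 4,

$$
\mathbb E_{q'}f-\mathbb E_qf\le\mathbb E\langle\nabla f(X'),X'-X\rangle\le4\xi .
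$$

So the best product of representatives, $q^\circ$, satisfies $\tilde F(q^\circ)\le\inf\tilde F+5\xi$.

**Step 3: Gradient estimation.** Fix a round, condition on the past, and drop the index $t$. Let $X\sim\bigotimes_i\nu_i$ and define $g_i$ as in Lemma 2. Each $g_i$ is $L$-Lipschitz.

On cells of mass at least $\tau$, the estimator $\hat g_i$ is unbiased for the cell average of $g_i$. The cell average is the best cellwise constant approximation. Comparing it with $g_i([x])$ bounds the total squared bias by $\frac54\theta^2L^2R^2n$. The total variance is at most

$$
\sum_i\sum_{A:\,\nu_i(A)\ge\tau}\frac{\mathbb E[\mathbf 1\{X_i\in A\}|\nabla_if(X)|^2]}{M\nu_i(A)}\le\frac{L^2R^2n}{M\tau}\le\theta^2L^2R^2n .
$$

The union $S_i$ of the other cells has mass at most $K\tau\le\theta^4$. Since $|g_i(x)|\le|\mathbb Eg_i|+LR+L|x|$, Hölder's inequality gives

$$
\|g_i\mathbf 1_{S_i}\|_{L^2(\nu_i)}\le\theta\,(|\mathbb Eg_i|+2LR).
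$$

By (4), $\sum_i|\mathbb Eg_i|^2\le L^2R^2n$. These cells therefore contribute at most $9\theta^2L^2R^2n$. Altogether,

$$
e_t:=\frac1{2\theta L}\sum_i\|\hat g_{ti}-g_{ti}\|^2_{L^2(\nu_{ti})}\qquad\text{satisfies}\qquad\mathbb Ee_t\le6\xi .
$$

**Step 4: Regret.** The average of $\tilde F$ over independent draws $q_i\sim\rho_{ti}$ is $\mathbb Ef(X)+\sum_i\int h_i\,d\rho_{ti}$. Apply Lemma 2 with $q=q^\circ$, and then Lemma 1 in each block. Both hold for every realization of $\hat g_t$. They bound this average by

$$
\tilde F(q^\circ)+n\Delta_L+e_t+\sum_i\Big\{\sum_jw_{tij}\big[h_i(q_{ij})+C(q_{ij},\Gamma_{ti})\big]-\big[h_i(q_i^\circ)+C(q_i^\circ,\Gamma_{ti})\big]\Big\}.
$$

The mean of $\Gamma_{ti}$ is $\bar g_{ti}=M^{-1}\sum_m\mathbf 1\{Z_i^m\notin S_i\}\nabla_if(Z^m)$. Hence $\mathbb E\sum_i|\bar g_{ti}|^2\le L^2R^2n$ by (4). By Lemma 5, the ranges $r_{ti}$ of the scores satisfy $\mathbb E\sum_ir_{ti}^2\le\frac{25}4L^2R^4n$. Lemma 6 now bounds the expected time average of the last sum by

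$$
\frac{n\log J}{\eta T}+\frac{25}{32}\eta L^2R^4n\le2\xi .
$$

Adding the four errors gives $\mathbb EF(\hat q)-F^*\le n\Delta_L+(\tfrac12+5+6+2)\xi\le(\Delta_L+\epsilon)n$. ∎

### A.4 Proof of Theorem 2

Choose $V_1,\dots,V_J$, weights $w$ and $\epsilon>0$ such that

$$
\Psi(V)-\sum_jw_j\Psi(V_j)\ge\delta+4\epsilon .
$$

Adding constants to the $V_j$ does not change the left side. We may thus assume $\min V_j=0$, so that $V_j^*(0)=V^*(0)=0$.

**Step 1: Bounding the gradients.** Define

$$
V_G(x)=\max_{|g|\le G}\{\langle g,x\rangle-V^*(g)\}.
$$

Then $0\le V_G\uparrow V$ as $G\to\infty$. We claim that $\Psi(V_G)\uparrow\Psi(V)$.

Minimizers $q_G$ satisfy $h(q_G)\le\Psi(V)$, so a subsequence converges to some $q\in\mathcal Q$. For each fixed $G_0$, lower semicontinuity gives $\mathbb E_qV_{G_0}+h(q)\le\lim_G\Psi(V_G)$. Letting $G_0\to\infty$ proves the claim.

Fix $G$ with $\Psi(V_G)\ge\Psi(V)-\epsilon$. Let $\beta>0$ bound every $\Psi(V_j)$ and every $|V_j^*(g)|$ for $|g|\le G$.

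**Step 2: The instances.** Draw labels $\sigma_1,\dots,\sigma_n$ independently from $w$. On the set $\mathbb B=\{g\in\mathbb R^{nk}:\max_i|g_i|\le G\}$, put

$$
A(g)=\sum_iV^*(g_i),\qquad A_\sigma(g)=\sum_iV_{\sigma_i}^*(g_i).
$$

Define a reference instance and a random instance:

$$
\ell_0(z)=\max_{g\in\mathbb B}\{\langle g,z\rangle-A(g)\}=\sum_iV_G(z_i),
$$

$$
\ell_\sigma(z)=\max_{g\in\mathbb B}\big\{\langle g,z\rangle-\max(A(g),\,A_\sigma(g)-\epsilon n)\big\}.
$$

A maximum of $1/L$-strongly convex functions is $1/L$-strongly convex. Hence both functions are convex and $L$-smooth. Taking $g=0$, or dropping either term of the inner maximum, gives

$$
0\le\ell_\sigma\le\ell_0,\qquad\ell_\sigma(z)\le\sum_iV_{\sigma_i}(z_i)+\epsilon n. \tag{5}
$$

Write $F_0$ and $F_\sigma$ for the objectives, and let $\alpha=\exp\{-\epsilon^2n/(2\beta^2)\}$. By (5) and Hoeffding's inequality, with probability at least $1-\alpha$,

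$$
F_\sigma^*\le\sum_i\Psi(V_{\sigma_i})+\epsilon n\le n\Big(\sum_jw_j\Psi(V_j)+2\epsilon\Big). \tag{6}
$$

**Step 3: Queries are uninformative.** Call $z$ *uninformative* if $A_\sigma(g)<A(g)+\epsilon n$ at $g=\nabla\ell_0(z)$. This $g$ attains the maximum defining $\ell_0(z)$. Substituting it into the definition of $\ell_\sigma(z)$ shows that $\ell_\sigma(z)=\ell_0(z)$. The uninformative points form an open set, so the germs agree there too.

By (1), $\mathbb E_\sigma A_\sigma(g)=A(g)$. Hoeffding's inequality shows that each fixed $z$ is uninformative with probability at least $1-\alpha$.

Fix the random seed of an algorithm with $N$ queries, and run it on $\ell_0$. Its queries and its output $\hat q$ do not depend on $\sigma$. With probability at least $1-N\alpha$, all these queries are uninformative. The run on $\ell_\sigma$ then returns the same $\hat q$.

**Step 4: The output is suboptimal.** The marginals of $\hat q$ lie in $\mathcal Q$, so $F_0(\hat q)\ge n\Psi(V_G)$. If $\mathrm D_{\mathrm{KL}}(\hat q,p^{\otimes n})=\infty$, then $F_\sigma(\hat q)=\infty$. Otherwise, $F_0(\hat q)-F_\sigma(\hat q)$ is nonnegative. By Step 3 and (5), its mean over $\sigma$ is at most $\alpha\,\mathbb E_{\hat q}\ell_0\le\alpha F_0(\hat q)$. For large $n$, Markov's inequality gives

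$$
F_\sigma(\hat q)\ge(1-\sqrt\alpha)F_0(\hat q)\ge n(\Psi(V)-2\epsilon)
$$

with probability at least $1-\sqrt\alpha$.

Together with (6), the gap is at least $\delta n$ except with probability $(N+1)\alpha+\sqrt\alpha$. Average over the seed and take $c=\epsilon^2/(8\beta^2)$. ∎

### A.5 Proof of Theorem 3

**Proof of (i).** Fix $L<L'<L_*$, so that $\Delta_L=\Delta_{L'}=0$.

*Uniqueness.* Suppose some instance with $n$ blocks has two minimizers. View $\mathcal Q^{\otimes n}$ as a one-block family on $\mathbb R^{nk}$ with prior $p^{\otimes n}$. It satisfies Assumption 1, and Lemma 3 shows that its deficit at $L'$ is positive.

By Theorem 2, there is $\delta>0$ such that any bounded number of queries leaves an expected gap of at least $\delta m/2$ on $m$ such blocks, for large $m$. Theorem 1, applied to $\mathcal Q$ with $nm$ blocks, achieves a gap of $\epsilon nm$ on the same instances. This is a contradiction for $\epsilon<\delta/(2n)$.

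*Blockwise optima are global.* Let $q$ be optimal in each block separately, and let $X\sim q$. Fix $i$ and set $V(x)=\mathbb E[\ell(X)\mid X_i=x]\in\mathcal V_L$. By Lemma 3, $q_i$ is the unique minimizer for $V$.

Take any $W\in\mathcal V_L$. Define $V_t^*=(1-t)V^*+tW^*$ and $\chi=(W^*-V^*)\circ\nabla V$. The function $\chi$ is continuous with at most quadratic growth. Evaluating the conjugate at $\nabla V(x)$ gives $V_t\ge V-t\chi$. If $q^t$ attains $\Psi(V_t)$, then $\Delta_L=0$ implies

$$
(1-t)\Psi(V)+t\Psi(W)\ \ge\ \mathbb E_{q^t}V+h(q^t)-t\,\mathbb E_{q^t}\chi\ \ge\ \Psi(V)-t\,\mathbb E_{q^t}\chi .
$$

By Assumption 2, $\chi$ is uniformly integrable over $\mathcal Q$. So $q^t$ is a minimizing sequence for $V$ as $t\downarrow0$. Compactness and uniqueness give $q^t\to q_i$, and hence $\mathbb E_{q^t}\chi\to\mathbb E_{q_i}\chi$.

Let $\Gamma_i$ be the law of $g_i(X_i)=\nabla V(X_i)$. Subtracting $\Psi(V)$, dividing by $t$ and passing to the limit gives

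$$
h(q_i)+\mathbb E\langle g_i(X_i),X_i\rangle=\Psi(V)+\mathbb E_{\Gamma_i}V^*\le\Psi(W)+\mathbb E_{\Gamma_i}W^* .
$$

Taking the infimum over $W$ bounds the left side by $h(q_i')+C(q_i',\Gamma_i)$ for every $q_i'\in\mathcal Q$. Lemma 2 with $f=\ell$ and $\hat g=g$ now gives $F(q')\ge F(q)$ for all $q'\in\mathcal Q^{\otimes n}$.

**Proof of (ii).** As in Appendix A.4, choose $V_j$, $w$ and $G$ with

$$
\Psi(V_G)>\sum_jw_j\Psi(V_j).
$$

Changing $w$ to $w'$ changes $V_G$ uniformly by at most $\beta\|w-w'\|_1$. We may therefore take the weights rational. After repeating some $V_j$, we may take them all equal to $1/J$.

Split $n$ blocks into $J$ equal groups. For $s\in\mathbb Z/J\mathbb Z$, let $\sigma^s$ assign the label $j+s$ to group $j$. Define

$$
\ell(z)=\max_{g\in\mathbb B}\big\{\langle g,z\rangle-\max_sA_{\sigma^s}(g)\big\}.
$$

This function is nonnegative, convex and $L$-smooth. It is invariant under permutations within groups and under cyclic shifts of the groups. These symmetries act transitively on the blocks. Keeping only $s=0$ shows that $F^*\le n\sum_jw_j\Psi(V_j)$.

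Now let $z\sim q^{\otimes n}$ for some $q\in\mathcal Q$, and put $g_i=\nabla V_G(z_i)$. The $g_i$ are i.i.d. By (1), each $A_{\sigma^s}(g)-A(g)$ has mean zero, and its variance is at most $4\beta^2n$. Substituting $g$ into the definition of $\ell$ gives

$$
F(q^{\otimes n})\ge n\Psi(V_G)-2J\beta\sqrt n .
$$

For large $n$, it follows that $\inf_qF(q^{\otimes n})>F^*$.

Replace $\ell$ by the strongly convex function $(1-\theta)\ell+\theta L|z|^2/2$, which has the same symmetries. The new objective is at least $(1-\theta)F$ and converges pointwise to $F$. Hence the strict inequality persists for small $\theta$. A minimizer exists. If it were unique, it would be invariant and so of the form $q^{\otimes n}$, which is impossible. ∎

### A.6 Applications

**Proof of Proposition 1.** Write $p=e^{-U}dx$ with $U$ convex, so that $h(q)=\mathbb E_qU-\mathbb H(q)$. Let $V$ be the infimal average of $V_0,V_1$ with weights $1-t,t$. By (2) and (1),

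$$
\mathbb E_{q_t}(V+U)\le(1-t)\,\mathbb E_{q_0}(V_0+U)+t\,\mathbb E_{q_1}(V_1+U).
$$

If $U$ takes infinite values, this follows by approximating it from below by finite convex functions. Subtract the entropies and minimize over $q_0,q_1$ to obtain $\Delta_L=0$.

In (i) and (ii), couple through the same $u$ and interpolate the parameters linearly.

For (i), the first condition in (2) is an equality. The entropy is a constant plus a sum of expected logarithms of linear functions of $\lambda$, so it is concave.

For (ii), the entropy is a constant plus $\mathbb E\log\phi(\langle\lambda,B(u)\rangle)$, which is concave. The function $\chi=(1-t)\mathcal T_0+t\mathcal T_1-\mathcal T_t$ has mean zero, and it is nondecreasing because $\phi$ is convex. For convex Lipschitz $\psi$,

$$
\mathbb E\psi(\mathcal T_t+\chi)\ge\mathbb E\psi(\mathcal T_t)+\mathbb E[\psi'(\mathcal T_t)\chi]\ge\mathbb E\psi(\mathcal T_t),
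$$

since nondecreasing functions of $u$ have nonnegative covariance. General convex $\psi$ follow by monotone approximation.

For (iii), simultaneously diagonalize each pair of factors. The two covariances become $SS^\top$ and $SD^2S^\top$, where $S=S_a\otimes S_b$ and $D=D_a\otimes D_b$ is positive diagonal. Take

$$
X_0=m_0+Su,\qquad X_1=m_1+SDu,\qquad q_t=\mathcal N\big((1-t)m_0+tm_1,\ SD^{2t}S^\top\big).
$$

The entropy of $q_t$ is affine in $t$. Since $D^t\le(1-t)I+tD$ entrywise, $(1-t)X_0+tX_1$ is distributed as a draw from $q_t$ plus independent centered Gaussian noise. Jensen's inequality gives (2). ∎

**Proof of Proposition 2.** In both families, $h$ has compact sublevel sets in the parameters, so Assumption 1 holds. By Lemma 3, it suffices to find ties for arbitrarily small $L$.

For (i), take $V=L|x|^2/2$. The problem is rotation invariant, so a unique minimizer would be rotation invariant. This forces $m=0$ and $SS^\top\propto I$. Then $u$ is rotation invariant with independent coordinates. By Maxwell's theorem it is Gaussian, a contradiction.

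For (ii), take $V=\frac12x^\top\mathrm{diag}(B,B)\,x$, where $0\prec B\preceq LI$ is a non-diagonal $2\times2$ matrix. The problem is invariant under negating either pair of coordinates and under swapping the pairs. A unique minimizer would have no covariance between the pairs, so $v$ would vanish on one pair. By the swap symmetry, its covariance would then be diagonal.

However, a diagonal Gaussian is strictly improved by replacing its first pair with the exact posterior marginal. The result remains in the family, because every positive definite $2\times2$ matrix is a nonnegative diagonal matrix plus a rank-one term $vv^\top$. ∎

**Proof of Proposition 3.** Weak limits of Gaussians with bounded $h$ are nondegenerate Gaussians, so Assumption 1 holds. Let $\Omega=\sup(U-U^{**})$.

Define $\Psi_0$ by replacing $U$ with $U^{**}$ in $h$. Then $\Psi_0\le\Psi\le\Psi_0+\Omega$. Gaussians are interpolating, and the proof of Proposition 1 does not need a normalized prior. Hence $\Psi_0$ has no deficit, and $\Delta_L\le\Omega$. The same holds for every truncation.

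Conversely, let $V_y(x)=L|x-y|^2/2$. The infimal average of $V_{y_1},\dots,V_{y_J}$ is $V_{\bar y}$, where $\bar y=\sum_jw_jy_j$. Bound $\Psi(V_y)$ below by $-\log\int e^{-V_y}dp$, and above by testing with $\mathcal N(y,I/L)$. As $L\to\infty$, both bounds equal

$$
U(y)+\tfrac k2\log\tfrac L{2\pi}+o(1).
$$

Thus $\sup_L\Delta_L\ge U(\bar y)-\sum_jw_jU(y_j)$. This also holds for $\mathcal Q_R$ once $R>\max(|\bar y|,\max_j|y_j|)$. The supremum over points and weights is $\Omega$. ∎

**Proof of Example 1.** Let $V\in\mathcal V_L$ and $s_1=(L+1)^{-1/2}$. Changing the scale from $s$ to $s_1$ raises $\mathbb E(V+x^2/2)$ by at most $1/2$ and the expected cosine by at most $2$. Hence every minimizer has $s\ge s_0=e^{-5/2}s_1$, regardless of $\omega$.

Up to a constant,

$$
h(m,s)=\tfrac12(m^2+s^2)-\log s+e^{-\omega^2s^2/2}\cos(\omega m).
$$

On $s\ge s_0$, the Hessian of the last term tends to zero uniformly as $\omega\to\infty$. So $h$ is convex there for large $\omega$. Interpolating the parameters of the minimizers for $V_0$ and $V_1$ then gives $\Delta_L=0$.

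For large $\omega$, the function $U$ is not convex on $[-1,1]$. The lower bound in the proof of Proposition 3, applied to points of this interval, gives $L_*<\infty$. ∎
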